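\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Design-Free Minimax Rate of Robust Functional Logistic Regression with a General Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the success probability in functional logistic regression can be estimated when neither the distribution of the curves nor the size of the coefficient function is restricted. The link $H$ may be any known, continuous, non-decreasing function into $(0,1)$ whose range contains $[1/4,3/4]$. For $n$ independent and identically distributed observations with contamination level $\epsilon$ and a sieve of dimension $3\le K\le n$, the minimax squared Hellinger risk is, up to universal constants, $(K/n)\Lambda_H(n/K)+\epsilon$. The factor $\Lambda_H$ is explicit and measures how abruptly the link can rise next to a flat stretch. It is bounded if, and only if, the logit of $H$ is quasisymmetric on the unit scale, as for the logit, probit, complementary log-log and Student links. It is of order $\log(2+\gamma n/K)$ for the logit link with misclassification rate $\gamma\le 1/5$, and it can also grow like an iterated logarithm. The rate is attained by an estimator that adapts to $K$ and $\epsilon$, but we do not claim that this estimator is computationally efficient.
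\end{abstract}

{Keywords:} Functional logistic regression, link function, minimax rate, robustness, local entropy

{MSC 2020:} 62R10, 62G35, 62C20, 62J12

\section{Introduction}

Many classification problems involve a predictor that is an entire curve. The standard model for a curve $X\in\mathcal{L}^2([0,1])$ and a binary response $Y$, which goes back to \citet{James}, is
\begin{equation}
\label{eq:model}
\E\{Y\mid X\}=H\left(\alpha_0+\langle X,\beta_0\rangle\right),
\end{equation}
where the link $H$ is known and $(\alpha_0,\beta_0)\in\R\times\mathcal{L}^2([0,1])$ is not. The coefficient function is usually sought in a space of finite dimension $K$, and the central theoretical question is how much each of these dimensions costs.

Likelihood-based estimators for \eqref{eq:model} were studied by \citet{Cardot} and \citet{Muller}. Robust alternatives with convergence rates are more recent. For a broad class of links, \citet{Kal} proposed penalized density power divergence estimators and gave, for bounded curves, an error decomposition with variance term $K\log n/n$. He ascribed the logarithm to the infinite dimension of the predictor. For the logit link, \citet{Boente} obtained rates for weighted M-estimators, again with a logarithm. These results are asymptotic and concern a fixed, uncontaminated distribution.

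The strongest earlier guarantee known to us that holds for all links and all distributions of $X$ is that of \citet{BC}. Their Theorem~1 bounds the squared Hellinger risk of the $\rho$-estimator by a multiple of the approximation error plus $(K/n)\log(en/K)$, and contamination at level $\epsilon$ adds a multiple of $\epsilon$. That bound uses the link only through its monotonicity. Other recent work treats the logit link with Gaussian designs \citep{ChenM}, the logistic likelihood ratio statistic \citep{CPZ}, or robust regression over star-shaped classes \citep{LiN}.

Two extreme cases suggest that the link should matter. If $H$ jumps from $0$ to $1$, the problem is to learn a half-space without noise, and the optimal rate is $K/n$ \citep{Hanneke,BHMZ}. If $H$ jumps from $1/4$ to $3/4$, a logarithm cannot be avoided \citep{MN}. A continuous link mixes noiseless and noisy behaviour across many scales, because $\beta_0$ may be arbitrarily large, and neither extreme indicates what its rate should be.

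This paper finds the rate for all continuous non-decreasing links into $(0,1)$ whose range contains $[1/4,3/4]$. We attach to $H$ an index $\Lambda_H$, defined by three inequalities on the real line, and prove that for $3\le K\le n$ the minimax squared Hellinger risk under Huber contamination is of the exact order
\begin{equation*}
\frac{K}{n}\,\Lambda_H\!\left(\frac{n}{K}\right)+\epsilon .
\end{equation*}
The constants do not depend on $H$, $K$, $n$ or $\epsilon$. The formula yields a necessary and sufficient condition for the rate $K/n$. The condition covers the usual links, including those, such as the Cauchy link, whose log-likelihood is not concave. The formula also shows that the links admitted by \citet{Kal} include some whose rate carries the factor $\log\log(n/K)$ and some whose rate carries the factor $\log(n/K)$. In the worst case over designs, therefore, it is the link that decides whether a logarithm is present.

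The main new tool is a local entropy bound for monotone transforms of a linear space, Lemma~\ref{lem:entropy}, which we prove by means of a random convex polytope. The estimator is assembled from known devices: the $\rho$-estimators of \citet{BBS} and \citet{BB}, the majority-of-three argument of \citet{AHLZ}, and the sampling-and-discarding scheme of \citet{CG}. The lower bound follows the pattern of \citet{MN}.

Section~\ref{sec:2} constructs the estimator and Section~\ref{sec:3} states the upper and lower bounds. Section~\ref{sec:4} evaluates the index for several families of links, and Section~\ref{sec:5} discusses the limitations of the results. The proofs are given in the appendix.

\section{The proposed estimator}
\label{sec:2}

For $\theta=(\alpha,\beta)$ write $p_\theta(x)=H(\alpha+\langle x,\beta\rangle)$. For each $K\ge1$, let $V_K\subset\mathcal{L}^2([0,1])$ be a subspace of dimension $K$ and let $\Theta_K\subset\R\times V_K$ be non-empty, closed and convex. One may take $\Theta_K=\R\times V_K$, or impose a bound on a convex roughness penalty.

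Let $f_p$ be the Bernoulli density with success probability $p$. Two probabilities $p,p'\in(0,1)$ are compared through the bounded, antisymmetric score
\begin{equation*}
\psi(p,p';y)=\frac{f_{p'}^{1/2}(y)-f_p^{1/2}(y)}{f_{p'}^{1/2}(y)+f_p^{1/2}(y)}=\tanh\left\{\frac14\log\frac{f_{p'}(y)}{f_p(y)}\right\}.
\end{equation*}
For functions $p,p'$ and a set of observations, put $T(p,p')=\sum_i\psi(p(X_i),p'(X_i);Y_i)$. A $\rho$-estimator on $\Theta_K$ is any measurable $\widetilde\theta\in\Theta_K$ such that
\begin{equation}
\label{eq:rho}
\Upsilon(\widetilde\theta)\le\inf_{\theta\in\Theta_K}\Upsilon(\theta)+1,\qquad \Upsilon(\theta)=\sup_{\theta'\in\Theta_K}T(p_\theta,p_{\theta'}).
\end{equation}
Since $\Upsilon$ is continuous, $\widetilde\theta$ can be chosen from a fixed countable dense set.

We will show that $\widetilde\theta$ is accurate at the observed curves. The usual uniform bounds for passing from observed to new curves lose a logarithm, so we take a different route. Divide the sample into five blocks of size $\ell=\lfloor n/5\rfloor$, discarding any remainder. Steps 1--3 are carried out for each $K=1,\ldots,n$.

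\begin{enumerate}
\item Compute a $\rho$-estimator on $\Theta_K$ from each of the first three blocks, by the same rule.
\item Let $\bar p(x)$ be the median of the three fitted probabilities at $x$.
\item For each curve $X_j$ of the fourth block, draw an independent uniform $U_j\in[0,1]$ and set
\begin{equation*}
C_j=\{\theta\in\Theta_K: h^2(p_\theta(X_j),\bar p(X_j))\le U_j\},
\end{equation*}
where $h^2(p,p')=1-\sqrt{pp'}-\sqrt{(1-p)(1-p')}$. Choose a largest subfamily of the $C_j$ with non-empty intersection, breaking ties by a fixed rule. Let $\widehat\theta_K$ be the point of smallest norm in that intersection.
\item With $T$ computed from the fifth block, let $\widehat K\in\{1,\ldots,n\}$ minimize
\begin{equation*}
\Upsilon^\star(K)=\max_{K'\le n}\left\{T(p_{\widehat\theta_K},p_{\widehat\theta_{K'}})-34K'\right\}+34K,
\end{equation*}
and report $\widehat\theta=(\widehat\alpha,\widehat\beta)=\widehat\theta_{\widehat K}$.
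\end{enumerate}

Step 2 removes errors on parts of the design that one block happened to miss. Step 3 turns the median back into a single coefficient function. Each $C_j$ confines the linear predictor at $X_j$ to a closed interval and is therefore closed and convex. No step requires the contamination level, the distribution of $X$ or the index $\Lambda_H$.

\section{Theoretical properties}
\label{sec:3}

\subsection{Assumptions and the index of a link}

Throughout, $c$ and $C$ denote positive universal constants, which may change from line to line. Let $P$ be the distribution of a clean pair $(X,Y)$ and let $p_0(x)=P(Y=1\mid X=x)$. Our loss is
\begin{equation*}
h_P^2(p_0,p)=\int h^2(p_0(x),p(x))\,dP_X(x).
\end{equation*}
We work under the following assumptions.

\begin{itemize}
\item[(A1)] The link $H:\R\to(0,1)$ is continuous and non-decreasing, and its range contains $[1/4,3/4]$.
\item[(A2)] Each $\Theta_K$ is a non-empty closed convex subset of $\R\times V_K$, where $\dim V_K=K$.
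\item[(A3)] The observations are independent with a common distribution $Q$ whose total variation distance from $P$ is at most $\epsilon$.
\end{itemize}

Assumption (A1) requires neither differentiability nor that $H$ be onto $(0,1)$. The range condition excludes nearly constant links and is needed only for the lower bounds. Assumption (A3) contains Huber's model $Q=(1-\epsilon)P+\epsilon Q'$, in which $Q'$ may generate leverage points and misclassified responses together. There is no condition on $P$.

Put $G=\log\{H/(1-H)\}$ and $w=H(1-H)$. For an integer $N\ge2$ and a real $m>0$, we say that $H$ has an \emph{$N$-ledge at resolution $m$} if there are $\eta,s\in\R$ such that $\Delta=|G(\eta+s)-G(\eta)|$ satisfies
\begin{equation}
\label{eq:ledge}
\Delta\le1,\qquad |G(\eta)-G(\eta-Ns)|\le\frac{\Delta}{N},\qquad w(\eta)\Delta^2\ge\frac{N}{m}.
\end{equation}
Thus a step of height $\Delta$ adjoins a stretch that is $N$ times as long and whose height is at most $\Delta/N$. The last inequality says that the step is detectable from about $m/N$ observations. Let $N_H(m)$ be the largest such $N$, with $N_H(m)=1$ if there is none, and define
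\begin{equation*}
\Lambda_H(m)=\log\{1+N_H(m)\}.
\end{equation*}
The index is non-decreasing in $m$ and satisfies $\log2\le\Lambda_H(m)\le\log(2+m/4)$.

\subsection{Rates of convergence}

Our first result concerns the error at the observed curves. Here the outliers may be chosen after inspecting the data.

\begin{theorem}
\label{thm:fixed}
Suppose that (A1) and (A2) hold. Let $x_1,\ldots,x_n$ be fixed curves and let the $Y_i$ be independent Bernoulli variables with arbitrary means $q_i$. Suppose that at most $k$ of the pairs $(x_i,Y_i)$ are replaced by arbitrary pairs. Then a $\rho$-estimator $\widetilde\theta$ on $\Theta_K$, computed from all $n$ resulting pairs, satisfies
\begin{equation*}
\E\sum_{i=1}^nh^2(q_i,p_{\widetilde\theta}(x_i))\le C\left\{\inf_{\theta\in\Theta_K}\sum_{i=1}^nh^2(q_i,p_\theta(x_i))+K\Lambda_H(n/K)+k\right\}.
\end{equation*}
\end{theorem}

For the error at a new curve we have the following oracle inequality.

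\begin{theorem}
\label{thm:oracle}
Under (A1)--(A3), the estimator of Section~\ref{sec:2} satisfies
\begin{equation*}
\E\, h_P^2(p_0,p_{\widehat\theta})\le C\min_{1\le K\le n}\left\{\inf_{\theta\in\Theta_K}h_P^2(p_0,p_\theta)+\frac Kn\Lambda_H\!\left(\frac nK\right)\right\}+C\epsilon.
\end{equation*}
\end{theorem}

The three terms are the approximation error, the variance and the effect of contamination. To compare with \citet{Kal}, suppose that \eqref{eq:model} holds, that $X$ is bounded, that $(\alpha_0,\beta_0)$ and the $\Theta_K$ lie in a fixed ball, and that $H'$ is continuous and positive. Then $h_P^2$ is equivalent to the mean squared error of the linear predictor, which is the criterion used in that paper. For the usual links, Theorem~\ref{thm:oracle} then has variance term $K/n$, by Theorem~\ref{thm:links} below. The main content of Theorem~\ref{thm:oracle}, however, is that in Hellinger loss none of these restrictions is needed.

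\subsection{Optimality}

For a class $\mathcal P$ of distributions, define the minimax risk
\begin{equation*}
\mathcal R_n(\mathcal P,\epsilon)=\inf_{\widehat p}\ \sup_{P\in\mathcal P}\ \sup_{Q=(1-\epsilon)P+\epsilon Q'}\E_Q\, h_P^2(p_0,\widehat p).
\end{equation*}
The infimum runs over all, possibly randomized, estimators based on $n$ independent observations from $Q$, whether or not they are of the form $p_\theta$. Let $\mathcal P(V)$ be the class of all distributions that satisfy \eqref{eq:model} with $(\alpha_0,\beta_0)\in\R\times V$.

\begin{theorem}
\label{thm:minimax}
Suppose that (A1) holds. For every subspace $V$ of dimension $K$ with $3\le K\le n$ and every $\epsilon\in[0,1]$,
\begin{equation*}
c\left\{\frac Kn\Lambda_H\!\left(\frac nK\right)+\epsilon\right\}\le\mathcal R_n(\mathcal P(V),\epsilon)\le C\left\{\frac Kn\Lambda_H\!\left(\frac nK\right)+\epsilon\right\}.
\end{equation*}
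The lower bound remains valid if the distribution of $X$ is known and $\|X\|\le1$.
\end{theorem}

The hard instances are direct sums of three-dimensional problems, all built on a single ledge. The theorem therefore shows that nothing is gained, beyond a constant, by combining different parts of the link or by using high-dimensional geometry.

The same formula governs coefficient functions that lie in none of the sieves. Suppose that the $V_K$ are nested and that $\Theta_K=\R\times V_K$. For $r>0$, let $\mathcal A_r$ be the class of distributions that satisfy \eqref{eq:model} and $\inf_{\theta\in\Theta_K}h_P^2(p_0,p_\theta)\le K^{-2r}$ for all $K\ge1$.

\begin{corollary}
\label{cor:smooth}
Suppose that (A1) holds. There is an $n_0$, depending only on $r$, such that for $n\ge n_0$ and $\epsilon\in[0,1]$ the risk $\mathcal R_n(\mathcal A_r,\epsilon)$ is within universal constant factors of
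\begin{equation*}
\min_{1\le K\le n}\left\{K^{-2r}+\frac Kn\Lambda_H\!\left(\frac nK\right)\right\}+\epsilon .
\end{equation*}
The estimator $\widehat\theta$ attains this rate without knowledge of $r$ or $\epsilon$.
\end{corollary}

\section{Examples of link functions}
\label{sec:4}

Write $\tau(\eta,\eta')=\min\{1,|G(\eta)-G(\eta')|\}$, which is a pseudo-metric on $\R$.

\begin{theorem}
\label{thm:links}
Suppose that (A1) holds.
\begin{itemize}
\item[(a)] The index $\Lambda_H$ is bounded if, and only if, there is a $D<\infty$ such that
\begin{equation}
\label{eq:qs}
\tau(\eta,\eta+t)\le D\,\tau(\eta,\eta-t)\qquad\text{for all }\eta,t\in\R.
\end{equation}
\item[(b)] If $H$ has a positive continuous derivative and $H(1-H)/H'$ is $L$-Lipschitz, then $N_H\le e^L$.
\item[(c)] If $H(t)=\gamma+(1-2\gamma)/(1+e^{-t})$ with $0\le\gamma\le1/5$, then, for all $m>0$,
\begin{equation*}
c\log(2+\gamma m)\le\Lambda_H(m)\le C\log(2+\gamma m).
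\end{equation*}
\item[(d)] Let $G(t)=\sign(t)\,g(\log(1+|t|))$ and let $m\to\infty$. If $g(v)=(1+v)^a-1$ for a fixed $a\in(0,1)$, then $\Lambda_H(m)\asymp\log\log m$. If $g(v)=\log(1+v)$, then $\Lambda_H(m)\asymp\log m$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:qs} is the quasisymmetry condition of \citet{BA}, applied to $G$ and truncated at height one. By Theorem~\ref{thm:minimax}, it is necessary and sufficient for the minimax risk to be of order $K/n+\epsilon$ uniformly over $3\le K\le n$ and $\epsilon\in[0,1]$.

For a twice differentiable link with $H'>0$, the hypothesis of (b) holds whenever $H(1-H)|H''|/(H')^2$ is bounded. This is the condition of \citet{CR} from the theory of quantile processes. The ratio is at most one for the logit, probit and complementary log-log links. For Student's distribution with $\nu>0$ degrees of freedom it is continuous and tends to $1+1/\nu$ in both tails. All these links have the rate $K/n+\epsilon$.

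Part (c) concerns the model of \citet{Copas}, in which each logistic response is flipped with a known probability $\gamma$. Its rate at $\epsilon=0$ is $(K/n)\log(2+\gamma n/K)$, uniformly in $\gamma$. The logarithm is thus that of the expected number of misclassified responses per parameter.

The links in (d) are increasing bijections onto $(0,1)$ with bounded derivative, as \citet{Kal} requires. For the links in (b) and the two links in (d), Corollary~\ref{cor:smooth} at $\epsilon=0$ gives, respectively, the rates
\begin{equation*}
n^{-2r/(2r+1)},\qquad(\log\log n/n)^{2r/(2r+1)},\qquad(\log n/n)^{2r/(2r+1)}.
\end{equation*}

\section{Concluding remarks}
\label{sec:5}

Under (A1), the worst-case cost of a dimension in model \eqref{eq:model} is determined by a one-dimensional property of the link. Robustness and adaptation to the dimension add only the unavoidable term $\epsilon$ and a constant factor.

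The results have several limitations. The constants are large, and we have no efficient algorithm for Steps 1 and 3, so the estimator serves as a benchmark and not as a practical method. The bounds hold in expectation, whereas \citet{BC} also give exponential deviation bounds and allow non-identical distributions. Outliers chosen after inspecting the data are covered only for the error at the observed curves. Finally, the least favourable designs and coefficient functions change with $n$. Our lower bounds therefore do not show that a logarithm is needed for any one fixed distribution, which is the setting of \citet{Kal}.

\section{Appendix: Proofs of the theoretical results}

We write $d=K+1$ and identify $\R\times V_K$ isometrically with $\R^d$. The $\sigma_i$ are independent random signs, independent of everything else. All suprema below are taken over jointly measurable families indexed by closed subsets of $\R^d$, and so are measurable after completion. Besides textbook facts, we use three published results.

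\begin{itemize}
\item[(F1)] \citep[Proposition 3]{BB}. If $Y$ is Bernoulli with mean $q$ and $\psi=\psi(p,p';Y)$, then $\E\psi\le4h^2(q,p)-\frac38h^2(q,p')$ and $\E\psi^2\le3\sqrt2\{h^2(q,p)+h^2(q,p')\}$. Since $3\sqrt2/34<1/8$, it follows that
\begin{equation}
\label{eq:BB}
\E\psi+\tfrac1{34}\E\psi^2\le5h^2(q,p)-\tfrac14h^2(q,p').
\end{equation}
\item[(F2)] \citep[Theorem 2.6.7]{VW}. Suppose that a set of vectors, viewed as functions of the coordinate, has subgraphs of VC dimension at most $d$ and envelope $F$. Then, for $0<u<1$, it is covered by at most $(C/u)^{2d}$ Euclidean balls of radius $u\|F\|$.
\item[(F3)] Mecke's formula \citep[Chapter 4]{LP}. If $\Pi$ is a Poisson process with finite intensity measure $\mu$ and $f\ge0$ is measurable, then $\E\sum_{a\in\Pi}f(a,\Pi\setminus\{a\})=\int\E f(a,\Pi)\,d\mu(a)$.
\end{itemize}

We also use repeatedly that $w$ changes by a factor of at most $e$ when $G$ changes by at most one.

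\begin{lemma}[Growth of the link]
\label{lem:growth}
Fix $m>0$. Put $M_0=N_H(m)+1$, $M=20M_0$ and $b(\eta)=\min[1,\{M_0/(mw(\eta))\}^{1/2}]$. Then
\begin{equation}
\label{eq:noledge}
\tau(\eta,\eta+s)\le M_0\,\tau(\eta,\eta-M_0s)+b(\eta)\qquad\text{for all }\eta,s\in\R.
\end{equation}
Moreover, the function
\begin{equation*}
\phi_\eta(t)=\tfrac12\left\{\psi(H(\eta),H(\eta+t);1)-\psi(H(\eta),H(\eta+t);0)\right\}
\end{equation*}
is continuous and non-decreasing, vanishes at zero, takes values in $[-1,1]$ and satisfies
\begin{equation*}
\max\left\{|\phi_\eta(-t/M)|,\,|\phi_\eta(t+t/M)|\right\}\le M|\phi_\eta(t)|+2b(\eta).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\Delta=\tau(\eta,\eta+s)$. By continuity there is an $s'$ between $0$ and $s$ with $|G(\eta+s')-G(\eta)|=\Delta$. The pair $(\eta,s')$ is not an $M_0$-ledge. Hence either $\Delta\le b(\eta)$, or
\begin{equation*}
\Delta<M_0|G(\eta)-G(\eta-M_0s')|\le M_0|G(\eta)-G(\eta-M_0s)|.
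\end{equation*}
As $\Delta\le1$, this proves \eqref{eq:noledge}.

Put $u(t)=\tau(\eta,\eta+t)$. Apply \eqref{eq:noledge} at $\eta$ with $s=-t/M_0$, and at $\eta+t$ with $s=t/M_0$, to obtain
\begin{equation*}
u(-t/M_0)\le M_0u(t)+b(\eta),\qquad u(t+t/M_0)\le(M_0+1)u(t)+b(\eta+t).
\end{equation*}
If $u(t)<1$, then $b(\eta+t)\le\sqrt e\,b(\eta)$. So both left-hand sides are at most $2M_0u(t)+2b(\eta)$, and this is trivially true when $u(t)=1$.

The two terms in $\phi_\eta(t)$ are $\tanh x$ and $\tanh y$, where $x$ is non-decreasing in $t$, $y$ is non-increasing, $xy\le0$ and $x-y=\{G(\eta+t)-G(\eta)\}/4$. The identity $\tanh x-\tanh y=\tanh(x-y)(1-\tanh x\tanh y)$, whose last factor lies in $[1,2]$, gives $u/10\le|\phi_\eta|\le u$. The claim follows by monotonicity, since $M\ge M_0$.
\end{proof}

\begin{lemma}[Leave-one-out volumes]
\label{lem:volume}
Let $B\subset\R^d$ be a ball centred at zero and let $a_1,\ldots,a_k\in\R^d$. Let $Z=\{z\in B:|\langle a_j,z\rangle|\le1\text{ for all }j\}$, and let $Z_j$ be defined in the same way with the $j$th constraint omitted. With $|\cdot|$ denoting volume,
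\begin{equation*}
\sum_{j=1}^k\left(1-\frac{|Z|}{|Z_j|}\right)\le d.
\end{equation*}
\end{lemma}

\begin{proof}
Let $F_j$ be the distribution function of $|\langle a_j,z\rangle|$ for $z$ uniform on $Z_j$, so that $F_j(1)=|Z|/|Z_j|$. Only indices with $F_j(1)<1$ contribute, and we sum over these. As $Z_j$ is symmetric and convex, Brunn's theorem shows that $F_j$ has a log-concave, non-increasing density $f_j$ on $[0,\infty)$. It is continuous at $1$, which is interior to its support.

For $t>0$ the sets $\{z\in Z_j:1<|\langle a_j,z\rangle|\le1+t\}$ are disjoint and contained in $(1+t)Z\setminus Z$. Therefore
\begin{equation*}
\sum_j\frac{F_j(1+t)-F_j(1)}{F_j(1)}\le(1+t)^d-1.
\end{equation*}
Dividing by $t$ and letting $t\downarrow0$ gives $\sum_jf_j(1)/F_j(1)\le d$. By log-concavity, $f_j(0)f_j(1+t)\le f_j(1)f_j(t)$. Integrating over $t>0$ and using $F_j(1)\le f_j(0)$, we get $1-F_j(1)\le f_j(1)/f_j(0)\le f_j(1)/F_j(1)$.
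\end{proof}

\begin{lemma}[Local entropy]
\label{lem:entropy}
Let $a_1,\ldots,a_n\in\R^d$, $M\ge2$ and $b\in[0,\infty)^n$. Let $\phi_i:\R\to[-1,1]$ be continuous and non-decreasing, with $\phi_i(0)=0$ and
\begin{equation}
\label{eq:growth}
\max\left\{|\phi_i(-t/M)|,\,|\phi_i(t+t/M)|\right\}\le M|\phi_i(t)|+b_i\qquad\text{for all }t\in\R.
\end{equation}
Put $\Phi(\theta)=(\phi_i(\langle a_i,\theta\rangle))_{i\le n}$. If $r>0$, $\|b\|\le Mr$ and $0<\delta\le1$, then every $\delta r$-separated subset of $\{\Phi(\theta):\|\Phi(\theta)\|\le r\}$ has at most $\exp\{Cd\log M\log(2/\delta)\}$ elements.
\end{lemma}

\begin{proof}
Let $\mathcal S\subset\R^d$ be a finite set that indexes such a subset. We construct a random envelope, by a rule that does not depend on $\theta\in\mathcal S$, and show that each $\Phi(\theta)$ has a fair chance of lying almost entirely within it.

\emph{A random polytope.} Let $\nu_i$ be the finite atomless measure on $\R\setminus\{0\}$ that gives mass $\phi_i^2(t)$ to the open interval between $0$ and $t$. Let $\mu$ be the sum over $i$ of the images of $\nu_i$ under $u\mapsto a_i/u$. Since $\langle a_i/u,z\rangle>1$ exactly when $u$ lies strictly between $0$ and $\langle a_i,z\rangle$,
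\begin{equation}
\label{eq:mu}
\mu\{a:\langle a,z\rangle>1\}=\|\Phi(z)\|^2,\qquad z\in\R^d.
\end{equation}
Put $R=5M^2r^2$, and let $\Pi$ be a Poisson process with intensity $(d/R)\mu$. Take a ball $B$ centred at zero that contains $\mathcal S$, and set
\begin{equation*}
Z=\{z\in B:|\langle a,z\rangle|\le1\text{ for all }a\in\Pi\}.
\end{equation*}
Given $\Pi$, let $W$ be uniform on $(M+1/M)Z$.

\emph{Conditioning on a given element.} Fix $\theta\in\mathcal S$ and let $A=\{a:|\langle a,\theta/M\rangle|\le1\}$. By \eqref{eq:mu}, monotonicity and \eqref{eq:growth},
\begin{equation*}
\mu(A^c)=\|\Phi(\theta/M)\|^2+\|\Phi(-\theta/M)\|^2\le r^2+(2Mr)^2\le R.
\end{equation*}
The event $\theta/M\in Z$ says that $\Pi$ has no point in $A^c$, so it has probability at least $e^{-d}$. On this event $\theta+Z/M\subset(M+1/M)Z$, and the ratio of the two volumes is $(M^2+1)^{-d}$ whatever $\Pi$ is. Hence the event
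\begin{equation*}
E_\theta=\{\theta/M\in Z,\ W\in\theta+Z/M\}
\end{equation*}
has probability at least $\{e(M^2+1)\}^{-d}$. Conditionally on $E_\theta$, the process $\Pi$ is Poisson with intensity $(d/R)\mu$ restricted to $A$, and $\zeta=M(W-\theta)$ is uniform on $Z$ given $\Pi$.

Write $\E_\theta$ for this conditional expectation. Apply (F3) with $f(a,\Pi)$ equal to the fraction of $Z$ on which $|\langle a,z\rangle|>1$. By Lemma~\ref{lem:volume},
\begin{equation*}
(d/R)\,\E_\theta\,\mu\{a\in A:|\langle a,\zeta\rangle|>1\}\le d.
\end{equation*}
Adding $\mu(A^c)$ and using \eqref{eq:mu}, we obtain $\E_\theta\|\Phi(\zeta)\|^2\le2R$.

The point $W'=W/(1+1/M)$ is a convex combination of $\theta$ and $\zeta$. By monotonicity, $\Phi_i^2(W')\le\Phi_i^2(\theta)+\Phi_i^2(\zeta)$, so $\E_\theta\|\Phi(W')\|^2\le11M^2r^2$. Applying \eqref{eq:growth} at $W'$ gives
\begin{equation}
\label{eq:size}
\E_\theta\|\Phi(W)\|^2\le2M^2\cdot11M^2r^2+2M^2r^2\le24M^4r^2.
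\end{equation}
Furthermore, $W=\theta+\zeta/M$ with $\zeta$ symmetric. Hence, for each $i$, we have $|\Phi_i(W)|\ge|\Phi_i(\theta)|$ with conditional probability at least $1/2$.

\emph{The envelope.} Take $L=\lceil\log_2(64/\delta^2)\rceil$ independent copies $(\Pi^l,W^l)$ of $(\Pi,W)$ and put $F_i=\max_l|\Phi_i(W^l)|$. Condition on the occurrence of $E_\theta$ in all $L$ copies, which leaves the copies independent. Then $\|F\|^2$ has mean at most $24LM^4r^2$ by \eqref{eq:size}, and each event $F_i<|\Phi_i(\theta)|$ has probability at most $2^{-L}\le\delta^2/64$. By Markov's inequality, with conditional probability at least $1/2$,
\begin{equation}
\label{eq:envelope}
\|F\|\le10\sqrt L\,M^2r\qquad\text{and}\qquad\sum_i\Phi_i^2(\theta)\mathbf 1\{|\Phi_i(\theta)|>F_i\}\le\frac{\delta^2r^2}{16}.
\end{equation}
The unconditional distribution of $F$ does not depend on $\theta$. Averaging over $\theta$, we find a fixed vector $F$ for which \eqref{eq:envelope} holds on a subset $\mathcal S'$ of $\mathcal S$ with
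\begin{equation*}
|\mathcal S'|\ge\tfrac12\{e(M^2+1)\}^{-dL}|\mathcal S|.
\end{equation*}

\emph{Counting.} Clip the $i$th coordinate of $\Phi(\theta)$ to $[-F_i,F_i]$. For $\theta\in\mathcal S'$ this moves the vector by at most $\delta r/4$, so these clipped vectors are $\delta r/2$-separated. A point $(i,u)$ lies in the subgraph of a clipped vector exactly when $\langle a_i,\theta\rangle$ exceeds a threshold in $[-\infty,\infty]$ that depends only on $(i,u)$. The subgraphs therefore have VC dimension at most $d$. By (F2) and \eqref{eq:envelope}, $|\mathcal S'|\le(C\sqrt LM^2/\delta)^{2d}$. The two bounds on $|\mathcal S'|$ together prove the lemma.
\end{proof}

The symmetrization in the next lemma is that of \citet{LRS}.

\begin{lemma}[Offset processes]
\label{lem:offset}
\leavevmode
\begin{itemize}
\item[(a)] Let the $Z_i(\theta)$ be independent bounded processes. Then both $\E\sup_\theta\sum_i(Z_i-2\E Z_i)$ and $\E\sup_\theta\sum_i(\E Z_i-2Z_i)$ are at most $\E\sup_\theta\sum_i(3\sigma_i-1)Z_i$.
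\item[(b)] Let $\Phi$, $M$ and $b$ be as in Lemma~\ref{lem:entropy}. For $j\in\{1,2\}$ and $\kappa\ge1/68$,
\begin{equation*}
\E\sup_{\theta\in\R^d}\left\{\sum_i\sigma_i\Phi_i^j(\theta)-\kappa\|\Phi(\theta)\|^2\right\}\le C\left(d\log M+\frac{\|b\|^2}{M^2}\right).
\end{equation*}
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let the $Z_i'$ be independent copies. By Jensen's inequality, both quantities are at most
\begin{equation*}
\E\sup_\theta\sum_i(Z_i-2Z_i')=\E\sup_\theta\sum_i\left\{\tfrac32\sigma_i(Z_i-Z_i')-\tfrac12(Z_i+Z_i')\right\},
\end{equation*}
where the equality follows by exchanging $Z_i$ and $Z_i'$ at random. Now separate the terms in $Z_i$ from those in $Z_i'$.

(b) Put $r_0^2=d\log M+\|b\|^2/M^2$ and $r_k=2^kr_0$. Let $S_k$ be the supremum of $|\sum_i\sigma_i\Phi_i^j(\theta)|$ over $\|\Phi(\theta)\|\le r_k$. Lemma~\ref{lem:entropy} applies at each radius $r_k$, and $x\mapsto x^j$ is $2$-Lipschitz on $[-1,1]$. Dudley's bound for sub-Gaussian processes \citep[Section 2.2]{VW} therefore gives
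\begin{equation*}
(\E S_k^4)^{1/4}\le Cr_k\int_0^1\{d\log M\log(2/\delta)\}^{1/2}\,d\delta\le Cr_kr_0.
\end{equation*}
The supremum in (b) is at most $S_0+\sum_{k\ge1}(S_k-\kappa r_{k-1}^2)_+$. Since $(x-y)_+\le x^4/y^3$ for $x\ge0$ and $y>0$, its expectation is at most $Cr_0^2\sum_{k\ge0}4^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Fix $\theta^*\in\Theta_K$. Put $\mathcal D(\theta)=\sum_ih^2(q_i,p_\theta(x_i))$ and $A=\mathcal D(\theta^*)$. Write the linear predictor at $x_i$ as $\langle a_i,\theta\rangle$ and let $\eta_i=\langle a_i,\theta^*\rangle$. We use Lemma~\ref{lem:growth} with $m=n/K$ and set $\Phi_i=\phi_{\eta_i}(\langle a_i,\theta-\theta^*\rangle)$.

Let $Y_i'$ be an independent copy of $Y_i$ and put $D_i=|Y_i-Y_i'|$. On the clean data, the $i$th summand of $T(p_{\theta^*},p_\theta)$ differs from its mean by $2(Y_i-q_i)\Phi_i$, and so has variance $2\E(D_i)\Phi_i^2$. Define
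\begin{equation*}
\xi=\sup_\theta\sum_i\left\{2(Y_i-q_i)\Phi_i-\tfrac1{17}\E(D_i)\Phi_i^2\right\}.
\end{equation*}
Replacing $k$ pairs changes $T$ by at most $2k$. Hence \eqref{eq:BB} shows that, on the corrupted data,
\begin{equation*}
T(p_{\theta^*},p_\theta)\le\xi+5A+2k-\tfrac14\mathcal D(\theta)\qquad\text{for all }\theta\in\Theta_K.
\end{equation*}
In particular, $\Upsilon(\theta^*)\le\xi+5A+2k$. By antisymmetry,
\begin{equation*}
\Upsilon(\widetilde\theta)\ge-T(p_{\theta^*},p_{\widetilde\theta})\ge\tfrac14\mathcal D(\widetilde\theta)-\xi-5A-2k.
\end{equation*}
Thus \eqref{eq:rho} gives $\mathcal D(\widetilde\theta)\le8\xi+40A+16k+4$, and it remains to bound $\E\xi$.

The variable $Y_i-Y_i'$ is distributed as $\sigma_iD_i$. By Jensen's inequality,
\begin{equation*}
\E\xi\le\E\sup_\theta\sum_i\left\{2\sigma_iD_i\Phi_i-\tfrac1{34}D_i\Phi_i^2\right\}+\tfrac1{34}\E\sup_\theta\sum_i(D_i-2\E D_i)\Phi_i^2.
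\end{equation*}
Apply Lemma~\ref{lem:offset}(a) to the second term. Conditionally on the $D_i$, the functions $D_i\phi_{\eta_i}$ satisfy \eqref{eq:growth} with $b_i=2D_ib(\eta_i)$. Lemma~\ref{lem:offset}(b), used with $j=1$ and with $j=2$, then yields
\begin{equation*}
\E\xi\le C\left\{d\log M+M^{-2}\sum_i\E(D_i)b^2(\eta_i)\right\}.
\end{equation*}
We have $|\sqrt{q(1-q)}-\sqrt{p(1-p)}|\le|\sqrt q-\sqrt p|+|\sqrt{1-q}-\sqrt{1-p}|\le2h(q,p)$, so that
\begin{equation*}
\E D_i=2q_i(1-q_i)\le4w(\eta_i)+16h^2(q_i,H(\eta_i)).
\end{equation*}
Since $b\le1$ and $wb^2\le M_0K/n$, it follows that $\sum_i\E(D_i)b^2(\eta_i)\le4M_0K+16A$. Finally, $\log M=\log20+\Lambda_H(n/K)$. Hence $\E\xi\le C\{K\Lambda_H(n/K)+A\}$, and we take the infimum over $\theta^*$.
\end{proof}

The next lemma adapts the argument of \citet{AHLZ} to Hellinger loss and to estimators that make errors on their own sample.

\begin{lemma}[Median of three]
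\label{lem:median}
Let $\widetilde\theta\in\Theta_K$ be computed from $\ell$ independent observations with distribution $Q$. Suppose that, for some $\theta^*\in\Theta_K$ and $S\ge d$,
\begin{equation*}
\E\sum_{i=1}^\ell h^2(p_{\widetilde\theta}(X_i),p_{\theta^*}(X_i))\le S.
\end{equation*}
Then the pointwise median $\bar p$ of three independent copies of $p_{\widetilde\theta}$ satisfies $\E h_Q^2(\bar p,p_{\theta^*})\le CS/\ell$.
\end{lemma}

\begin{proof}
Attach an independent uniform $U_i\in[0,1]$ to each $X_i$. Let $\nu$ be the distribution of $(X_i,U_i)$, and let $N(A)$ be the number of these $\ell$ pairs that fall in $A$. Put
\begin{equation*}
A_\theta=\{(x,u):h^2(p_\theta(x),p_{\theta^*}(x))>u\},\qquad\omega(x,u)=\mathbb P\{(x,u)\in A_{\widetilde\theta}\}.
\end{equation*}
As $\widetilde\theta$ does not depend on the $U_i$, we have $\E N(A_{\widetilde\theta})\le S$. Hellinger balls in $[0,1]$ are intervals, and the median of three numbers leaves an interval only if at least two of them do. Hence $\E h_Q^2(\bar p,p_{\theta^*})\le3\int\omega^2d\nu$.

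Membership of a given point in $A_\theta$ is decided by two affine inequalities in $\theta$. By Sauer's lemma, the $A_\theta$ have at most $\{e(1+2j/d)\}^d$ traces on any $j$ points. Also, $\E\exp\{\frac29(3\sigma_i-1)\}\le1$. Lemma~\ref{lem:offset}(a), the exponential moment bound for a finite maximum and Jensen's inequality now show that, for every fixed set $R$,
\begin{equation*}
\E\sup_\theta\{\ell\nu(A_\theta\cap R)-2N(A_\theta\cap R)\}\le\tfrac92\,d\log\{e(1+2\ell\nu(R)/d)\}.
\end{equation*}
The right-hand side increases with $d$, so we may replace $d$ by $S$.

For $k\ge1$ take $R_k=\{2^{-k}<\omega\le2^{1-k}\}$ and $y_k=\ell\nu(R_k)/S$. Since $\E\nu(A_{\widetilde\theta}\cap R_k)=\int_{R_k}\omega\,d\nu$, we obtain
\begin{equation*}
2^{-k}y_k\le2+\tfrac92\log\{e(1+2y_k)\}\le C(1+y_k^{1/3}).
\end{equation*}
Thus $y_k\le C2^{3k/2}$, and $\ell\int\omega^2d\nu\le S\sum_k4^{1-k}y_k\le CS$.
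\end{proof}

The following is a version of the bound of \citet{CG} that needs no feasibility or non-degeneracy condition. Its proof uses the random subset technique of \citet{CS}.

\begin{lemma}[Sampling and discarding]
\label{lem:discard}
Let $C_1,\ldots,C_\ell$ be independent and identically distributed closed convex subsets of $\Theta_K$, with $\ell\ge2d$, and put $v(\theta)=\mathbb P(\theta\notin C_1)$. Then the point $\widehat\theta_K$ defined in Step 3 satisfies
\begin{equation*}
\E v(\widehat\theta_K)\le6d/\ell+12\inf_{\theta\in\Theta_K}v(\theta).
\end{equation*}
\end{lemma}

\begin{proof}
Call $I\subset\{1,\ldots,\ell\}$ feasible if $\Theta_K\cap\bigcap_{j\in I}C_j$ is non-empty, and let $\theta(I)$ be the unique point of smallest norm in this set. Then $\widehat\theta_K=\theta(J)$ for a largest feasible set $J$, and $s=\ell-|J|$ satisfies $\E s\le\ell\inf v$.

The sets $C_j$, $j\in J$, and the convex set $\{\theta\in\Theta_K:\|\theta\|<\|\widehat\theta_K\|\}$ have no common point, whereas the $C_j$, $j\in J$, do. By Helly's theorem there is a $B\subset J$ with $|B|\le d$ and $\theta(B)=\widehat\theta_K$. It follows that $\theta(I)=\widehat\theta_K$ whenever $B\subset I\subset J$.

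Let $I$ be a uniformly random subset, independent of the $C_j$. If $I$ is feasible, let $N(I)$ be the number of $j\notin I$ with $\theta(I)\notin C_j$, and put
\begin{equation*}
\Gamma=2^{-N(I)}\exp\{v(\theta(I))\,|I^c|/2\}.
\end{equation*}
Otherwise put $\Gamma=0$. Given a feasible $I$ and $(C_j)_{j\in I}$, the mean of $2^{-N(I)}$ is $\{1-v(\theta(I))/2\}^{|I^c|}$. Hence $\E\Gamma\le1$.

Now condition instead on all the $C_j$. The event $B\subset I\subset J$ has probability at least $2^{-d-s}$. On it $N(I)\le s$, and the conditional mean of $|I^c|$ given this event is at least $(\ell-d)/2\ge\ell/4$. Two applications of Jensen's inequality give
\begin{equation*}
1\ge\E\left[2^{-d-2s}\exp\{\ell v(\widehat\theta_K)/8\}\right]\ge\exp\left\{\ell\,\E v(\widehat\theta_K)/8-(d+2\E s)\log2\right\},
\end{equation*}
which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
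Let $q(x)=Q(Y=1\mid X=x)$. Fix $K\le n$ and $\theta^*\in\Theta_K$, and put $a=h_Q^2(q,p_{\theta^*})$. We first show that
\begin{equation}
\label{eq:single}
\E h_Q^2(q,p_{\widehat\theta_K})\le C\{a+(K/n)\Lambda_H(n/K)\}.
\end{equation}
We may assume that $\ell\ge2d$. Otherwise $n\le20K$, and both \eqref{eq:single} and the bound of the theorem for this $K$ follow from $h^2\le1$.

Apply Theorem~\ref{thm:fixed} to one block, conditionally on its curves and with $k=0$. By the triangle inequality and the monotonicity of $\Lambda_H$, the hypothesis of Lemma~\ref{lem:median} holds with $S=C\{\ell a+K\Lambda_H(n/K)\}$. Thus $\E h_Q^2(\bar p,p_{\theta^*})\le CS/\ell$. Given the first three blocks, Lemma~\ref{lem:discard} applies with $v(\theta)=h_Q^2(p_\theta,\bar p)$. It gives $\E h_Q^2(p_{\widehat\theta_K},\bar p)\le CS/\ell$, and \eqref{eq:single} follows from the triangle inequality.

Next, condition on everything used in Steps 1--3. Put $d_{K'}=\ell h_Q^2(q,p_{\widehat\theta_{K'}})$ and
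\begin{equation*}
\xi=\max_{K'\le n}\left\{T(p_{\widehat\theta_K},p_{\widehat\theta_{K'}})-5d_K+\tfrac14d_{K'}-34K'\right\}.
\end{equation*}
By \eqref{eq:BB} and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E e^{\xi/34}\le\sum_{K'}e^{-K'}\le1$. Hence $\E\xi\le0$. The definition of $\xi$ and the antisymmetry of $T$ give
\begin{equation*}
\tfrac14d_{\widehat K}-\xi-5d_K-34K\le\Upsilon^\star(\widehat K)\le\Upsilon^\star(K)\le\xi+5d_K+34K.
\end{equation*}
The conditional mean of $d_{\widehat K}$ is therefore at most $40d_K+272K$, so \eqref{eq:single} also holds with $\widehat\theta$ in place of $\widehat\theta_K$.

It remains to pass from $Q$ to $P$. For a function $p$, let $P^p$ and $Q^p$ be the distributions with regression function $p$ and marginals $P_X$ and $Q_X$, respectively. Then $h_P(p_0,p)$ is the Hellinger distance between $P$ and $P^p$, and $h_Q(q,p)$ is that between $Q$ and $Q^p$. The squared Hellinger distance is at most the total variation distance. So $P$ and $Q$ are within $\sqrt\epsilon$ of each other, as are $P^p$ and $Q^p$. Consequently, $|h_P(p_0,p)-h_Q(q,p)|\le2\sqrt\epsilon$ for every $p$. Apply this to $p_{\widehat\theta}$ and to $p_{\theta^*}$, and minimize over $\theta^*$ and $K$.
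\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows from Theorem~\ref{thm:oracle} with $\Theta_K=\R\times V$. For the lower bound, write $\kl$ for the Kullback--Leibler divergence between Bernoulli distributions. If $p,p'$ have logits $g,g'$ within distance one of $G(\eta)$, then
\begin{equation}
\label{eq:local}
\frac{w(\eta)}{12e}(g-g')^2\le h^2(p,p')\le\kl(p,p')\le\frac{e\,w(\eta)}{2}(g-g')^2.
\end{equation}
The last inequality is Taylor's formula. For the first, put $\vartheta=\arcsin\sqrt p$ and use $h^2=1-\cos(\vartheta-\vartheta')\ge(\vartheta-\vartheta')^2/3$ and $d\vartheta/dg=\sqrt{p(1-p)}/2$.

\emph{Construction.} Let $N=N_H(n/K)$. If $N\ge4$, take $\eta,s,\Delta$ from an $N$-ledge and put $J=\lfloor\sqrt N\rfloor$. If $N<4$, put $J=2$ and choose $\eta,s$ with $H(\eta)=1/2$ and $H(\eta+s)=2/3$, so that $\Delta=\log2$. In both cases
\begin{equation*}
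c\Lambda_H(n/K)\le\log J\le\Lambda_H(n/K),\qquad w(\eta)\Delta^2\ge\frac{J^2K}{40n}.
\end{equation*}
Let $e_1,\ldots,e_K$ be an orthonormal basis of $V$, let $B=\lfloor K/3\rfloor\ge K/5$, and define
\begin{equation*}
x_{bj}=(e_{3b-2}+je_{3b-1}+j^2e_{3b})/(2J^2),\qquad 1\le b\le B,\ 1\le j\le J.
\end{equation*}
Give each $x_{bj}$ the probability $\lambda=c_1\log J/\{nw(\eta)\Delta^2\}$, where $c_1\le1/14$ is a universal constant chosen below. The total is $BJ\lambda\le14c_1\le1$, and the remaining probability is placed on the zero curve.

For $k\in\{1,\ldots,J\}^B$, let $P_k$ be the model with this design, intercept $\eta$ and coefficient function $\beta_k\in V$ satisfying
\begin{equation*}
\langle x_{bj},\beta_k\rangle=s\{1-(j-k_b)^2\}.
\end{equation*}
Such a $\beta_k$ exists because the right-hand side is quadratic in $j$. At $j=k_b$ the logit differs from $G(\eta)$ by $\Delta$. At every other $j$ it differs by at most $\Delta/J$, in the opposite direction. This follows from \eqref{eq:ledge} if $N\ge4$, and the difference is zero if $J=2$.

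Let $P_*$ have the same design and the constant regression function $H(\eta)$. By \eqref{eq:local},
\begin{equation}
\label{eq:kl}
\mathrm{KL}(P_k,P_*)\le eB\lambda w(\eta)\Delta^2=ec_1B\log J/n.
\end{equation}

\emph{Testing.} Let $\mathcal C$ be a maximal set of vectors $k$ any two of which differ in at least $B/4$ coordinates. We have $\kl(3/4,1/j)\ge c_2\log j$ for all $j\ge2$ and a universal $c_2>0$. By Chernoff's bound, the fraction of vectors that agree with a given one in more than $3B/4$ coordinates is at most $\exp(-c_2B\log J)$. Hence $\log|\mathcal C|\ge c_2B\log J$, and in particular $|\mathcal C|\ge2$. By \eqref{eq:local}, the regression functions of distinct elements of $\mathcal C$ are at squared distance at least $c_1B\log J/(48en)$.

Let $\pi$ be the average probability with which a test based on $n$ observations identifies $k\in\mathcal C$. Under $P_*$ the corresponding average is $1/|\mathcal C|$. The data-processing inequality and \eqref{eq:kl} therefore give $\kl(\pi,1/|\mathcal C|)\le ec_1B\log J$. If $\pi\ge3/4$, the left-hand side is at least $c_2^2B\log J$, which is impossible once $c_1<c_2^2/e$. Applying this to the test that selects the regression function nearest to $\widehat p$, with $Q=P_k$, we obtain
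\begin{equation*}
\mathcal R_n(\mathcal P(V),\epsilon)\ge cB\log J/n\ge c(K/n)\Lambda_H(n/K).
\end{equation*}

\emph{Contamination.} We use the two-point argument of \citet{CGR}. Let $X=e_1$ with probability $\epsilon$ and $X=0$ otherwise. Take two models with success probability $1/2$ at $0$, and with success probabilities $1/2$ and $2/3$ at $e_1$. Their total variation distance is $\epsilon/6$. Hence $(1-\epsilon)$ times the pointwise maximum of the two distributions has mass at most one, and their Huber neighbourhoods have a common element. Their regression functions are at squared distance $\epsilon h^2(1/2,2/3)$, so $\mathcal R_n(\mathcal P(V),\epsilon)\ge c\epsilon$. Averaging the two lower bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
The upper bound is Theorem~\ref{thm:oracle}. Put $v_K=(K/n)\Lambda_H(n/K)$, and let $K$ be the largest integer not exceeding $n$ with $v_K\le K^{-2r}$. Since $\log2\le\Lambda_H(m)\le\log(2+m/4)$, we have $3\le K<n$ for $n\ge n_0(r)$. Then $(K+1)^{-2r}<v_{K+1}\le2v_K$, so the minimum in the statement is at most $4v_K$.

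Construct the $P_k$ of the preceding proof in $V_K$. Their approximation error on $\Theta_{K'}$ vanishes for $K'\ge K$. For $K'<K$ it is at most $v_K\le(K')^{-2r}$, by \eqref{eq:kl} and because $(\eta,0)\in\Theta_{K'}$. Thus $P_k\in\mathcal A_r$. The two models used for the term $\epsilon$ also lie in $\mathcal A_r$ if we take $e_1\in V_1$. Hence $\mathcal R_n(\mathcal A_r,\epsilon)\ge c(v_K+\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:links}]
(a) Under \eqref{eq:qs}, an $N$-ledge satisfies $0<\Delta\le D\tau(\eta,\eta-s)\le D\Delta/N$, so $N\le D$.

Conversely, if $N_H$ is bounded, it is eventually equal to some constant $M_0-1$. Letting $m\to\infty$ shows that \eqref{eq:noledge} holds without the term $b(\eta)$. Put $s=t/M_0$ and $u_j=\tau(\eta-t,\eta+js)$ for $0\le j\le M_0$. The point $\eta+js-t$ lies between $\eta-t$ and $\eta+js$. Therefore, for $j<M_0$,
\begin{equation*}
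u_{j+1}\le u_j+M_0\tau(\eta+js,\eta+js-t)\le(M_0+1)u_j.
\end{equation*}
Hence $\tau(\eta,\eta+t)\le u_{M_0}\le(M_0+1)^{M_0}\tau(\eta,\eta-t)$.

(b) Consider an $N$-ledge, and let $I$ be the interval between $\eta-Ns$ and $\eta+s$. We only need $1/G'=H(1-H)/H'$ to be $L$-Lipschitz on $I$. Then $|(\log G')'|\le LG'$ almost everywhere on $I$. As $|G-G(\eta)|\le1$ on $I$, the ratio $G'/G'(\eta)$ lies in $[e^{-L},e^L]$ there. Consequently,
\begin{equation*}
e^{-L}G'(\eta)N|s|\le\Delta/N\le e^LG'(\eta)|s|/N,
\end{equation*}
which gives $N\le e^L$.

(c) Here $|H''|\le H'$ and $w=\gamma(1-\gamma)+(1-2\gamma)H'\le\gamma+H'$. Wherever $w\ge2\gamma$, it follows that $|(w/H')'|\le1+w/H'\le3$. If a ledge has $w(\eta)\ge2e\gamma$, then $w\ge2\gamma$ on $I$, and the proof of (b) gives $N\le e^3$. Otherwise $N\le mw(\eta)\le2e\gamma m$. This proves the upper bound.

For the lower bound we may assume $\gamma>0$. Choose $\eta_1$ with $G(\eta_1)=G(-\infty)+1/2$, put $s=\eta_1-\eta$ and let $\eta\to-\infty$. Then $\Delta\to1/2$, $w(\eta)\ge4\gamma/5$ and $G(\eta)-G(-\infty)\to0$. So an $N$-ledge exists whenever $2\le N\le\gamma m/6$.

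(d) Let $m$ be large. Choose $t>0$ such that $v=\log(1+t)$ satisfies $g(v)=\frac12\log m$, put $\eta=-t$, and choose $s\in(0,t]$ with $\Delta=1$. Then $w(\eta)\ge m^{-1/2}/4$. By the concavity of $g$,
\begin{equation*}
|G(\eta)-G(\eta-Ns)|\le g'(v)\log(N+1)\le Ng'(v).
\end{equation*}
We therefore have an $N$-ledge whenever $2\le N\le\min\{g'(v)^{-1/2},\sqrt m/4\}$. For the logarithmic $g$ we have $g'(v)=m^{-1/2}$, and for the power we have $g'(v)=a(1+\frac12\log m)^{1-1/a}$. This gives both lower bounds. The upper bound for the logarithmic $g$ holds for every link.

For the upper bound in the power case, let $G_1(t)=\sign(t)\log(1+|t|)$. As $1/G_1'$ is $1$-Lipschitz, (a) and (b) show that $G_1$ satisfies \eqref{eq:qs} with a universal constant $D$. Any ledge of $H$ has $|G(\eta)|\le\log m$, because $w\le e^{-|G|}$. On its interval $I$ we thus have $\varsigma G_1'\le G'\le G_1'$, where $\varsigma=a(2+\log m)^{1-1/a}$. Hence
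\begin{equation*}
\Delta\le\min\{1,|G_1(\eta+s)-G_1(\eta)|\}\le D|G_1(\eta)-G_1(\eta-s)|\le\frac{D\Delta}{\varsigma N}.
\end{equation*}
It follows that $N\le D/\varsigma$, which completes the proof.
\end{proof}

\end{document}
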